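# A Short Proof of the Recovery Theorem for Data-Dependent Sparse Subspace Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Subspace clustering asks us to sort unlabeled points according to the low-dimensional subspaces that contain them. Xin, Wang, Gao and Wipf proposed a reweighted ℓ₁ method for this task, called DD-SSC. Their main theorem says that the method never loses a correct representation once it has one, and that it finds one for suitably placed data in any identifiable arrangement of subspaces. We give a short, self-contained proof. The first claim follows from two one-line bounds on the weights. For the second, we list every data point twice, so that the iteration can be solved exactly, and then perturb. The argument gives an open set of data on which the second and all later iterates are correct. It works for every exponent $q\ge 1/2$ and every rule for breaking ties.

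## 1 INTRODUCTION

Sparse subspace clustering writes each data point as a combination of the others, in the hope that only points from its own subspace will be used. We work in the following setting.

**Definition 1** *Let $S_1,\dots,S_m\subset\mathbb R^d$ be linear subspaces of dimensions $d_k\ge1$. The arrangement is* identifiable *if none of them contains another. The data $X=[x_1,\dots,x_n]$ consist of nonzero points, $n_k$ of them drawn from $S_k$, and possibly some outliers. For $x_i$ drawn from $S_k$, a vector $z=(z_j)_{j\ne i}$ is* feasible *if $x_i=\sum_{j\ne i}z_jx_j$. Points outside $S_k$ are* foreign*, and a feasible $z$ is* subspace optimal *if it vanishes at all foreign points.*¹

The standard method, ℓ₁-SSC, selects a feasible vector of least ℓ₁ norm (Elhamifar and Vidal, 2013). It succeeds when the points are well spread within each subspace and well separated from foreign points (Soltanolkotabi and Candès, 2012; You and Vidal, 2015; Robinson et al., 2019). DD-SSC (Xin et al., 2017) starts from this solution and repeatedly reweights the norm. Its main guarantee is Theorem 1 of that paper.

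That theorem has close antecedents in sparse recovery. Wipf and Nagarajan (2010) showed that a related reweighting never does worse than ℓ₁ and sometimes does better, and Wipf (2011) studied such weights for clustered dictionaries. From this line of work we take the observation that columns outside the current span become very expensive. The use of tight point clouds is indicated by Xin et al. themselves. Wu et al. (2019) analyze a different reweighting for subspace clustering under a random model.

The only earlier proof we know of is in the supplementary file of Xin et al. We could not consult that file, and so cannot offer a line-by-line comparison. Our contributions are these:

- We prove both parts of the theorem from linear algebra, compactness, and the vertex description of a polyhedron. The only matrix we invert explicitly is $\alpha I+uu^\top$, and no perturbation rates are needed.
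- The original statement asks for some $q\ge1/2$. One further paragraph gives every such $q$, including the value $1/2$ that comes from the underlying Bayesian model.

Section 2 recalls the algorithm, Section 3 states the theorem, and Section 4 contains the entire proof. The supplement holds three side results that the proof does not use.

¹ A point in an intersection thus belongs to each subspace containing it. The first part of the theorem needs this convention. If $x_i=e_1+e_2$ and the other points are $e_1$, $e_2$ and $x_i/3$, then the first iterate of (2) uses $e_1,e_2$ and the second uses $x_i/3$, whatever label that point carries.

## 2 THE DD-SSC ITERATIONS

**Updates:** Fix a point $x_i$, and let all indices range over $j\ne i$. For $\alpha>0$, a coefficient vector $z$ defines a norm on $\mathbb R^d$ by

$$\|y\|_z^2=y^\top M_z^{-1}y,\qquad M_z=\alpha I+\sum_j z_j^2x_jx_j^\top. \tag{1}$$

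Starting from $w^{(0)}=\mathbf 1$, DD-SSC computes

$$z^{(t+1)}\in\operatorname*{arg\,min}_{z\text{ feasible}}\ \sum_jw_j^{(t)}|z_j|,\qquad w_j^{(t+1)}=\|x_j\|_{z^{(t+1)}}^{2q}. \tag{2}$$

These are updates (13)–(14) of Xin et al. (2017), which involve neither noise nor an affine constraint. The first iterate is an ℓ₁-SSC solution. We call $\sum_jw_j|z_j|$ the *cost* of $z$.

**Basic Solutions:** A feasible vector is *basic* if the points in its support are linearly independent. It is then determined by its support, so there are at most $2^n$ basic vectors.

The Minkowski–Weyl theorem says that a polyhedron containing no line is the convex hull of its vertices plus its recession cone (Schrijver, 1986). Apply it to the feasible vectors in a closed orthant containing a given feasible $z$. The vertices are basic, and there is no cancellation inside an orthant. Hence, entrywise,

$$|z|=\sum_{b\text{ basic}}\theta_b|b|+|r| \tag{3}$$

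for some vector $r$ and some $\theta_b\ge0$ summing to one. This has two consequences.

- **(B1)** Some basic $b$ satisfies $|b|\le2^n|z|$.
- **(B2)** If $z$ minimizes a cost with positive weights, then $r=0$ and each $b$ with $\theta_b>0$ is also a minimizer. So every point used by $z$ is used by a basic minimizer.

## 3 ANALYSIS OF THE ITERATIONS

**Comparison with ℓ₁-SSC:** We state the theorem of Xin et al. with its quantifiers made explicit.

**Theorem 1** *Fix any $q\ge1/2$. The following hold however ties in (2) are broken.*

1. *For every $X$ there is an $\alpha'>0$ such that, for all $\alpha\in(0,\alpha']$ and all $i$ and $t$, if $z^{(t)}$ is subspace optimal then so is every later iterate.*

2. *For every identifiable arrangement there are sample sizes $n_k>d_k$ and an $\alpha'>0$ with this property. For each $\alpha\in(0,\alpha']$ there is a nonempty open set of configurations in $\prod_kS_k^{n_k}$ on which $z^{(t)}$ is subspace optimal for all $i$ and all $t\ge2$.*

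The first property needs no general position assumption and allows outliers. In the second, the points drawn from each $S_k$ span it and lie in no other subspace. Openness means that each point can move independently within a small ball of its subspace. In particular the good configurations have positive Lebesgue measure, as Xin et al. assert in the discussion of their theorem.

**Side Results:** The original order of quantifiers lets the configurations depend on $\alpha$, and the radii of our balls do. Supplement A shows that, for a suitable $q$, one set of positive measure serves all small $\alpha$. Supplement B shows that the good set can be made to include an open set on which ℓ₁-SSC fails, provided some subspace of dimension at least two meets the sum of the others nontrivially. Supplement C treats the variant whose weights are exact gradients of the Bayesian penalty.

## 4 PROOF OF THEOREM 1

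Throughout, $S$ is the subspace from which $x_i$ was drawn and $P$ is the orthogonal projection onto it.

**Lemma 1** *For all $z$, $j$ and $y$,*

$$|z_j|\,\|x_j\|_z\le1,\qquad \|y\|_z^2\ge\frac{\operatorname{dist}(y,S)^2}{\alpha+\sum_{x_l\notin S}z_l^2\|x_l\|_2^2}.$$

*Proof.* With $v=M_z^{-1}x_j$ we have $\|x_j\|_z^2=v^\top M_zv\ge z_j^2\|x_j\|_z^4$, which is the first bound. For the second, apply $\langle v,y\rangle^2\le(v^\top M_zv)\|y\|_z^2$ with $v=y-Py$. ∎

**Lemma 2** *Let $w$ be a vector of positive weights. Suppose that for each foreign $x_l$ we can write*

$$Px_l=\sum_{j\ne i,\ x_j\in S}c_{lj}x_j\qquad\text{with}\qquad\sum_jw_j|c_{lj}|<w_l.$$

*Then every feasible vector of least cost is subspace optimal.*

*Proof.* Apply $P$ to $x_i=\sum_jz_jx_j$ and substitute these expansions. If $z$ uses a foreign point, the result is a strictly cheaper feasible vector. ∎

Lemma 2 is a weighted form of a familiar criterion, the exact recovery condition of Tropp (2004). See Robinson et al. (2019) for its subspace versions.

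### Property 1

Let $z$ be subspace optimal, and use the weights $w_j=\|x_j\|_z^{2q}$. By Lemma 1, the basic vector $b$ from (B1) costs at most

$$\sum_{b_j\ne0}|b_j|\,|z_j|^{-2q}\le 2^{2qn}\sum_{b_j\ne0}|b_j|^{1-2q}.$$

By Lemma 1 again, a basic vector $b'$ that uses a foreign point $x_l$ costs at least

$$|b'_l|\operatorname{dist}(x_l,S)^{2q}\,\alpha^{-q}.$$

There are finitely many choices of $(i,b,b',l)$. Hence the second quantity always exceeds the first when $\alpha\le\alpha'$, for some $\alpha'>0$ independent of $z$. Then no basic minimizer uses a foreign point, and by (B2) no minimizer does. Induction on $t$ finishes the proof. ∎

### Property 2

We may assume $m\ge2$. For a unit vector $u$ and $\alpha\ge0$, put

$$\sigma_u^\alpha(v)=\Big(\|v\|_2^2-\frac{\langle u,v\rangle^2}{1+\alpha}\Big)^{1/2}.$$

Then $\sigma_u^0(v)$ is the distance from $v$ to the line $\mathbb Ru$. For $\alpha>0$,

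$$v^\top(\alpha I+uu^\top)^{-1}v=\sigma_u^\alpha(v)^2/\alpha. \tag{4}$$

**Step 1, Choosing Centers:** A real vector space is not a finite union of proper subspaces. So identifiability gives unit vectors $a_k\in S_k$ and a number $\Delta\in(0,1/2]$ with $\operatorname{dist}(a_l,S_k)\ge2\Delta$ for $l\ne k$.

Let $U_k\subset S_k$ be a finite spanning set of unit vectors within $\Delta/2$ of $a_k$. We call its elements *centers*. For $u,v\in U_k$ and $y\in U_l$ with $l\neq k$,

$$\sigma_u^0(v)\le\Delta<\operatorname{dist}(y,S_k)\le\sigma_u^0(y). \tag{5}$$

No two distinct centers are parallel, since two in the same $U_k$ are too close to be antipodal and two in different sets satisfy (5).

Write $P_k$ for the orthogonal projection onto $S_k$. For every such pair $u,y$ we want an expansion

$$P_ky=\sum_{v\in U_k}c_vv\qquad\text{with}\qquad\sum_{v\in U_k}|c_v|\left(\frac{\sigma_u^\alpha(v)}{\sigma_u^\alpha(y)}\right)^{2q}<1. \tag{6}$$

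It suffices to obtain these finitely many strict inequalities at $\alpha=0$, since they then persist on an interval $[0,\alpha']$. By (5), all the ratios at $\alpha=0$ are less than one. So (6) holds for any choice of centers once $q$ is large. This is enough for the original statement, and Step 3 will handle every $q\ge1/2$.

**Step 2, Doubling and Perturbing:** Fix $q$ and $\alpha>0$ satisfying (6). Let $X^0$ list every center twice. Fix $i$, let $u=x_i^0\in U_k$, and let $i'$ index the other copy of $u$. The coordinate vector $\zeta$ with a one at $i'$ is feasible for $X^0$. By (4), it produces the weights

$$w_j^*=\alpha^{-q}\sigma_u^\alpha(x_j^0)^{2q}.$$

Consider the open set

$$\Omega=\{w>0:\ w_j>w_{i'}|\langle u,x_j^0\rangle|\ \text{ for all }j\ne i,i'\}.$$

It contains $\mathbf 1$ and $w^*$, because both have a smallest entry at $i'$ and $|\langle u,x_j^0\rangle|<1$ for $j\ne i,i'$. For the data $X^0$ and any $w\in\Omega$, the unique minimizer is $\zeta$. Indeed, every feasible $z$ satisfies

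$$w_{i'}=w_{i'}\sum_jz_j\langle u,x_j^0\rangle\le\sum_jw_j|z_j|,$$

with equality only if $z$ is supported at $i'$.

Fix a compact set $K\subset\Omega$ containing $\mathbf 1$ and a neighborhood of $w^*$, and let $X\to X^0$ in $\prod_lS_l^{n_l}$. The points of $X^0$ other than the $i$-th include a basis of $S_k$, and it remains a basis under perturbation. Therefore

$$\text{an }o(1)\text{ vector of }S_k\text{ is a combination of points }x_j\in S_k,\ j\ne i,\text{ with }o(1)\text{ coefficients.} \tag{7}$$

Applying (7) to $x_i-x_{i'}$ gives a feasible vector $\zeta+o(1)$. So minimizers for weights $w\in K$ cost at most $w_{i'}+o(1)$, and in particular they are bounded. In any limit $(w,z)$ of such weights and minimizers, $z$ is feasible for $X^0$ and costs at most $w_{i'}$, which forces $z=\zeta$. Thus all minimizers are $\zeta+o(1)$, uniformly over $w\in K$.

Since $\alpha>0$ is fixed, the new weights depend continuously on $(X,z)$. One iteration therefore sends every $w\in K$ to $w^*+o(1)$, which lies in $K$ when $X$ is near $X^0$. As $w^{(0)}\in K$, induction gives

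$$w^{(t)}=w^*+o(1)\quad\text{uniformly in }t\ge1.$$

Condition (6) is precisely the hypothesis of Lemma 2 for $(X^0,w^*)$. The inequalities are strict, and by (7) the expansions need only $o(1)$ corrections when $X^0$ is replaced by $X$. So the hypothesis holds for $(X,w^{(t)})$ for all $t\ge1$ and all $X$ in some neighborhood of $X^0$. There, $z^{(t)}$ is subspace optimal for all $t\ge2$. Intersecting these neighborhoods over $i$ gives the required open set.

**Step 3, Every Exponent:** It remains to choose centers satisfying (6) at $\alpha=0$ and $q=1/2$. Larger $q$ then follow from (5).

Put $\rho=\sqrt{1-\Delta^2}$. Take a finite set $E_k$ of unit vectors in $S_k$ whose convex hull contains the ball of radius $\rho$ about the origin of $S_k$; any fine enough net of the sphere will do. Let $U_k$ consist of the normalizations of the vectors

$$a_k+\delta_k\sum_{e\in F}e,\qquad F\subseteq E_k,$$

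with $\delta_k>0$ small enough that they lie within $\Delta/2$ of $a_k$.

Fix $u\in U_k$. For each $e\in E_k$, adding $e$ to $F$ or removing it gives a center $v_e$ with $e=\beta_eu+\gamma_ev_e$ for some scalars $\beta_e,\gamma_e$. Hence $U_k$ spans $S_k$, and

$$|\gamma_e|\,\sigma_u^0(v_e)=\sigma_u^0(e)\le1.$$

For a foreign center $y$, let $p=P_ky-\langle u,y\rangle u$. Since $\sigma_u^0(y)\le1$,

$$\|p\|_2^2=\sigma_u^0(y)^2-\operatorname{dist}(y,S_k)^2<\rho^2\sigma_u^0(y)^2.$$

So $p=\sum_e\lambda_ee$ with $\sum_e|\lambda_e|<\sigma_u^0(y)$. It follows that $P_ky$ equals $\sum_e\lambda_e\gamma_ev_e$ plus a multiple of $u$. Because $\sigma_u^0(u)=0$, this expansion satisfies (6). ∎

## 5 CONCLUSION

After a correct iterate, DD-SSC makes foreign points arbitrarily expensive as $\alpha\to0$, while some correct representation keeps a bounded cost. Near doubled data, the weights stay close to an explicit vector under which any foreign point can be traded for cheaper points of the right subspace. These two observations prove the theorem. Its second part remains an existence result, and we have not tried to minimize the sample sizes. For large $q$ the construction needs only $n_k=2d_k$, whereas Step 3 uses many more points.

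## SUPPLEMENT

### A. One Set of Configurations for All Small α

**Proposition 1** *For every identifiable arrangement there are $q\ge1/2$, $\alpha'>0$ and a set of configurations of positive measure on which $z^{(t)}$ is subspace optimal for all $i$, all $t\ge2$ and all $\alpha\in(0,\alpha']$.*

*Proof.* Take centers as in Step 1. Around each $u\in U_k$ place $d_k+1$ points $x_j=u+\epsilon g_j$, where the $g_j$ are independent standard Gaussians in $S_k$. Call points with the same center *mates*. Almost surely, any span of other points that contains a point $x_i$ drawn from $S_k$ contains all of $S_k$. In particular, the $d_k$ mates of $x_i$ form a basis of $S_k$.

We use a standard device of smoothed analysis (Sankar et al., 2006). Take a linearly independent set of points other than $x_i$ whose span contains $S_k$, and let $\phi$ be one of its coordinate functionals, restricted to $S_k$. Given the other points, $\phi(x_i)$ is Gaussian with standard deviation $\epsilon\|\phi\|$. Thus

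$$\epsilon\|\phi\|\le L|\phi(x_i)|$$

fails with probability at most $1/L$. By a union bound, there is an $L$ independent of $\epsilon$ such that, with probability at least $1/2$, all these inequalities hold and all $\|g_j\|_2\le L$. We work on this event.

Given a feasible $z$, take $b$ from (B1). In the basis formed by the support of $b$, the $l$-th coordinate of a mate $x_j$ of $x_i$ has magnitude at most $(1+2L^2)|b_l|$. Lemma 1 and the triangle inequality give, for every $\alpha$,

$$\|x_j\|_z\le H:=n2^n(1+2L^2).$$

As $\epsilon\to0$, the argument from (7) gives $\|z^{(1)}\|_1\le1+o(1)$, uniformly on our event. Take the inner product of the constraint with the center $u$ of $x_i$. Foreign centers $y$ have $|\langle u,y\rangle|\le\rho<1$, so

$$1\le\|z^{(1)}\|_1-(1-\rho)\sum_{x_l\notin S_k}|z_l^{(1)}|+o(1).$$

The foreign entries of $z^{(1)}$ are therefore $o(1)$. By Lemma 1 we can fix $\epsilon$ and $\alpha'$ so that $\|x_l\|_z\ge2H$ for every foreign $x_l$, whenever $\alpha\le\alpha'$ and $z$ is either a first iterate or subspace optimal.

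Expand each $P_kx_l$ in the mates of $x_i$. Once $4^q$ exceeds the ℓ₁ norms of all these expansions, Lemma 2 applies inductively at every $t\ge1$. The required $q$ depends only on $X$, so some integer $q$ works with positive probability, and hence on a set of positive Lebesgue measure. ∎

### B. Strict Improvement over ℓ₁-SSC

**Proposition 2** *Suppose $d_1\ge2$ and $S_1\cap(S_2+\dots+S_m)$ contains a vector $g\ne0$. Then the open set in Theorem 1 can be chosen so that, for some $i$, no ℓ₁-SSC solution is subspace optimal.*

*Proof.* Choose $a_1$ not parallel to $g$, and a unit vector $h\in S_1$ with $h\perp a_1$ and $\langle h,g\rangle>0$. Fix $U_2,\dots,U_m$ as in Step 3, and expand $g$ in these centers with ℓ₁ norm $C$.

On $U_1$ define $s(v)=\langle h,v\rangle/\langle a_1,v\rangle$. Let $u$ maximize $s$, let $r=\max|s|>0$, and put

$$\nu=u+\frac{h-s(u)a_1}{2r}.$$

For $v\in U_1$, the two terms contribute to $\langle\nu,v\rangle$ a number in $[0,1]$ and a number in $[-1,0]$. Thus $|\langle\nu,v\rangle|\le1$, and $\langle\nu,u\rangle=1$. As $\delta_1\to0$ we have $r\to0$, so we can fix $\delta_1$ with $\langle\nu,g\rangle>C$.

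Move one copy of $u$ in $X^0$ to $u+\tau g$, with $\tau>0$ small enough to stay in the open set of Step 2. Every subspace optimal representation of this point has ℓ₁ norm at least $1+\tau\langle\nu,g\rangle$. The other copy of $u$ and the expansion of $g$ give the smaller norm $1+\tau C$.

The gap persists nearby. Indeed, the restricted and unrestricted minima are continuous in $X$, because the available points span $S_1$ and $\sum_kS_k$ respectively. ∎

### C. Exact Gradient Weights

The penalty of Xin et al. is

$$f(z)=\min_{\gamma\ge0}\ \sum_j\frac{z_j^2}{\gamma_j}+\log\det\Sigma,\qquad\Sigma=\alpha I+\sum_j\gamma_jx_jx_j^\top,$$

with $0/0=0$.

**Proposition 3** *Theorem 1 also holds with the weights $w_j=\partial f/\partial|z_j|$.*

*Proof.* The objective is coercive and lower semicontinuous in $\gamma$, and any minimizer has the same support as $z$. On that support the objective is strictly convex in the variables $\log\gamma_j$, since $\det\Sigma$ is a polynomial in $\gamma$ with nonnegative coefficients. So the minimizer $\gamma$ is unique.

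It is also continuous in $(X,z)$. As $(X',z')\to(X,z)$ the minimizers stay bounded, and comparison with $\gamma+|z'-z|$ shows that each of their limit points is optimal.

Put $h_j=x_j^\top\Sigma^{-1}x_j$. Stationarity gives $|z_j|=\gamma_j\sqrt{h_j}$, and the envelope theorem gives $w_j=2\sqrt{h_j}$. This formula extends to $z_j=0$ by continuity.

The proof of Lemma 1, with $\Sigma$ in place of $M_z$, gives $|z_j|\sqrt{h_j}=\gamma_jh_j\le1$. For subspace optimal $z$ it also gives $h_l\ge\operatorname{dist}(x_l,S)^2/\alpha$. These are the two bounds used for Property 1 with $q=1/2$.

At $(X^0,\zeta)$ we have $\Sigma=\alpha I+\gamma_{i'}uu^\top$ with $\gamma_{i'}^2=\alpha+\gamma_{i'}$, so $\gamma_{i'}>1$. The weights there are proportional to $\sigma_u^{\alpha/\gamma_{i'}}(x_j^0)$. Since $\alpha/\gamma_{i'}\le\alpha'$, the proof of Property 2 applies with $q=1/2$. ∎
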